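# Standard Deviations or Variances? How the Policy Class Determines the Design of an Experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider adaptive experiments with $K$ treatment arms whose purpose is to learn a policy from a given class. Kato, Okumura, Ishihara, and Kitagawa (2024) assign arms in proportion to outcome standard deviations when $K=2$, and to variances when $K\ge3$, whatever the class. We ask which property of the class should decide between these rules. The answer is the way its complexity is shared among the arms, which we record in a submodular *profile*. A concave program built from the profile gives an assignment ratio and a regret bound. For every variance function, atomless context distribution, and sufficiently large profile, no adaptive strategy improves this bound by more than a universal constant over the classes with that profile. For a natural family of decision trees we determine the minimax rate of each class. There, variance-proportional assignment can lose a factor of order $\sqrt K$ in regret, and Neyman assignment a factor of order $K^{1/4}$.

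## 1 Introduction

A decision-maker observes the contexts of $T$ units in turn, assigns each unit one of $K$ arms, and finally recommends a policy. The recommendation is compared with the best member of a class $\Pi$. Noisy arms need more observations, and the design problem is to say how many more.

Let $\sigma_a^2(x)$ be the outcome variance of arm $a$ at context $x$. The PLAS strategy of Kato et al. (2024) uses assignment probabilities proportional to $\sigma_a(x)$ when $K=2$, and to $\sigma_a^2(x)$ when $K\ge3$. The class enters their bounds only through a scalar measure of complexity, as it does in Zhou, Athey, and Wager (2023). Such a multiplier cannot affect the choice of design.

We ask whether the design should depend on the class, and through what. Take decision trees with about $K$ leaves and $p$ candidate covariates, and let the variances be constant in $x$. If an arm may appear in any number of leaves, we show that the minimax regret has order
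$$\sqrt{K\log p/T}\,\Big(\sum_a\sigma_a^2\Big)^{1/2},$$
attained by variance-proportional assignment. If each arm may appear only once, the order is
$$\sqrt{\log p/T}\,\sum_a\sigma_a,$$
attained by Neyman assignment for every $K$. Both classes have entropy of order $K\log p$. They differ in whether all of this entropy can fall on the noisiest arm.

**Contribution.** Let $r(B)$ bound the entropy needed to describe who receives each arm in $B\subseteq[K]$, and let $s_a^2=\mathbb E\sigma_a^2(X)$. Define
$$\Psi(r,s)=\max\Big\{\sum_a\sqrt{\lambda_a}\,s_a:\ \lambda\ge0,\ \sum_{a\in B}\lambda_a\le r(B)\text{ for all }B\Big\},\tag{1}$$
with maximizer $\lambda^*$. We prove three results.

1. The ratio
$$w^*(a\mid x)\ \propto\ \sqrt{\lambda^*_a}\;\sigma_a^2(x)/s_a\tag{2}$$
gives regret $O(\Psi/\sqrt T)$ for every class with profile $r$ (Theorem 5.2).
2. Some class with that profile forces regret $\Omega(\Psi/\sqrt T)$ on every adaptive strategy (Theorem 3.3). The two bounds match without logarithmic factors.
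3. For two-level trees with a limit on the reuse of arms, the bounds match class by class (Theorem 6.1). Each of the two earlier ratios can lose a power of $K$, and both can do so at once (Corollary 6.3).

**Organization.** Section 2 fixes the model. Section 3 introduces profiles and states the lower bound. Sections 4 and 5 give the strategy and its upper bound, and Section 6 treats trees. Appendix A discusses related work, and Appendices B–D contain the proofs.

## 2 Problem Setting

### 2.1 Potential Outcomes

The context $X$ has law $\zeta$ on a Borel set $\mathcal X\subseteq\mathbb R^d$. Arm $a\in[K]$, where $K\ge2$, has potential outcome $Y^a$ with conditional mean $\mu_a(X)$. Fix $\overline C\ge3$ and measurable functions $\sigma_a:\mathcal X\to[1/\overline C,\overline C]$. The model $\mathcal P$ consists of the laws with $X\sim\zeta$ and
$$\operatorname{Var}(Y^a\mid X)=\sigma_a^2(X),\qquad \mathbb E[(Y^a-\mu_a(X))^4\mid X]\le\overline C\sigma_a^4(X),\qquad|\mu_a(X)|\le\sigma_a(X).$$
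We assume no smoothness of the means. Section 5 explains how a pilot regression can replace the last condition.

### 2.2 Adaptive Experiment

In round $t\in[T]$, an independent unit is drawn from $P\in\mathcal P$. The decision-maker sees $X_t$, chooses $A_t$ using the history and private randomness, and observes $Y_t=Y_t^{A_t}$.

### 2.3 Strategy and Regret

Let $\Pi$ be a countable class of measurable maps $\pi:\mathcal X\to[K]$. A strategy consists of a sampling rule and a recommended policy $\widehat\pi$, which may be randomized and may lie outside $\Pi$. Writing $Q(\pi)=\int\sum_a\pi(a\mid x)\mu_a(x)\,d\zeta(x)$, define
$$R(P,\widehat\pi)=\sup_{\pi\in\Pi}Q(\pi)-Q(\widehat\pi),\qquad \mathcal R_T(\Pi)=\inf_{\text{strategies}}\ \sup_{P\in\mathcal P}\sqrt T\,\mathbb E_PR(P,\widehat\pi).$$
Our lower bounds allow the strategy to know $\zeta$ and $\sigma$. The strategy we propose recommends a member of $\Pi$.

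**Notation.** The letters $c,C,C_0,C_1$ denote positive universal constants, and $c,C$ may change between lines. Limits are taken as $T\to\infty$ with everything else fixed. We write $\lambda(B)=\sum_{a\in B}\lambda_a$.

## 3 Regret Lower Bound

### 3.1 Complexity Profile of a Policy Class

For $B\subseteq[K]$, let $\pi_B(x)=\pi(x)$ if $\pi(x)\in B$, and $\pi_B(x)=0$ otherwise. Put $\Pi_B=\{\pi_B:\pi\in\Pi\}$. Let $\mathbb N(\epsilon,\Pi_B)$ be the supremum, over finitely supported probability measures $\nu$, of its $\epsilon$-covering number in the distance $\nu(\pi_B\ne\pi'_B)$.

**Definition 3.1 (Profile).** A *profile* is a nondecreasing submodular function $r:2^{[K]}\to[0,\infty)$ with $r(\emptyset)=0$ and $r(\{a\})\ge1$ for all $a$. A class *obeys* $r$ if, for every nonempty $B$ and $\epsilon\in(0,1]$,
$$\log\mathbb N(\epsilon,\Pi_B)\le r(B)\Big(1+\frac{\log(1/\epsilon)}{\log(2|B|)}\Big).\tag{3}$$

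This is a polynomial covering bound of the form $(2|B|/\epsilon)^{d(B)}$. It holds in the following cases, the last two of which are checked in Appendix C.4.

- A finite class obeys $r$ if $\log|\Pi_B|\le r(B)$ for all $B$.
- A class of Natarajan dimension $M\ge1$ obeys the profile equal to $CM\log(2K)$ on nonempty sets.
- If the sets $\{\pi=a\}$ form a VC class of dimension at most $d_a$, with $d_a\ge1$, then $\Pi$ obeys $r(B)=C\log(2K)\sum_{a\in B}d_a$.

**Lemma 3.2.** Program (1) has a unique maximizer $\lambda^*$, and its coordinates are positive. Put $\alpha_a=\sqrt{\lambda^*_a}/s_a$ and $B(t)=\{a:\alpha_a\le t\}$. Then
$$\Psi=\sum_a\alpha_as_a^2=\sum_a\lambda_a^*/\alpha_a,\qquad \lambda^*(B(t))=r(B(t))\quad\text{for all }t>0.$$

### 3.2 Lower Bound for Adaptive Strategies

**Theorem 3.3 (Lower bound).** Let $\zeta$ be atomless, and let $r$ be a profile such that, for every $a$,
$$r([K]\setminus\{a\})\ge\tfrac12r([K]),\qquad r(\{a\})\ge C_0K\log(2K).\tag{4}$$
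For every variance function $\sigma$, there is a finite class $\Pi$ with $\log|\Pi_B|\le r(B)$ for all $B$ and
$$\liminf_{T\to\infty}\mathcal R_T(\Pi)\ge c\,\Psi(r,s).$$

The proof is in Appendix B. It does not require the null consistency condition of Kato et al. (2024).

The first condition in (4) is a normalization. The regions of any $K-1$ arms determine a policy. A class that obeys $r$ therefore also obeys $2\min\{r,\min_a r([K]\setminus\{a\})\}$, and this profile satisfies the condition.

**Remark (Position of the expectation).** For large $M$, the constant profile $M\log2$ yields a class of Natarajan dimension at most $M$ with lower bound $c\,(M\,\mathbb E\sum_a\sigma_a^2(X))^{1/2}$. The upper bound of Kato et al. (2024), stated for each fixed $P$, contains $\mathbb E(\sum_a\sigma_a^2(X))^{1/2}$ instead. That factor can be arbitrarily smaller, so it cannot bound the worst case over $P$ for general $\zeta$.

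## 4 The Profile-Weighted Strategy

### 4.1 Optimal Target Assignment Ratio

**Definition 4.1.** With $\alpha$ from Lemma 3.2, let
$$S(x)=\sum_a\alpha_a\sigma_a^2(x),\qquad w^*(a\mid x)=\alpha_a\sigma_a^2(x)/S(x).$$

This is ratio (2), and $\mathbb ES(X)=\Psi$.

For intuition, take constant variances. If arm $a$ carries entropy $\lambda_a$ and is recommended to a share $q_a$ of the population, it contributes about $(\lambda_aq_a\sigma_a^2/w_a)^{1/2}$ to the scaled estimation error. Since $\sum_aq_a=1$, these terms sum to at most $(\sum_a\lambda_a\sigma_a^2/w_a)^{1/2}$. The best $w$ is then proportional to $\sqrt{\lambda_a}\sigma_a$, and (1) selects the least favorable division of entropy.

Three profiles have simple solutions.

| $r(B)$ for $B\neq\emptyset$ | $\Psi$ | $w^*(a\mid x)$ is proportional to |
|---|---|---|
| $m$ | $\sqrt m\,\lVert s\rVert_2$ | $\sigma_a^2(x)$ |
| $b\lvert B\rvert$ | $\sqrt b\,\lVert s\rVert_1$ | $\sigma_a^2(x)/s_a$ |
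| $\min\{b\lvert B\rvert,m\}$ | $\sqrt b\sum_as_a^2/\max\{s_a,\tau\}$ | $\sigma_a^2(x)/\max\{s_a,\tau\}$ |

In the last row, $\tau=0$ if $m\ge Kb$. Otherwise $\tau$ solves $b\sum_a\min\{1,s_a^2/\tau^2\}=m$.

With constant variances, the second row is Neyman assignment. A general profile mixes the two rules. Group the arms into blocks with equal $\alpha_a$, in increasing order. Within a block, assignment is proportional to variances. A block $D$ as a whole receives a share proportional to $(\lambda^*(D)\sum_{a\in D}\sigma_a^2)^{1/2}$, where $\lambda^*(D)$ is the increase in $r$ when $D$ joins the earlier blocks.

### 4.2 Sampling Rule

Use at most $T/2$ units as a pilot to form estimates $\widehat\sigma_a(\cdot)$ and $\widehat s_a$ with values in $[1/\overline C,\overline C]$. Solve (1) with $\widehat s$ to obtain $\widehat\alpha$. Assign the remaining $n\ge T/2$ units independently, with
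$$\widehat w(a\mid x)\propto\widehat\alpha_a\widehat\sigma_a^2(x).$$

### 4.3 Recommendation Rule

Index the remaining units by $t\in[n]$, and set
$$\Gamma_t=\frac{Y_t}{\widehat w(A_t\mid X_t)},\qquad\widehat Q(\pi)=\frac1n\sum_{t=1}^n\Gamma_t\mathbf 1\{\pi(X_t)=A_t\}.$$
Recommend a policy $\widehat\pi\in\Pi$ that maximizes $\widehat Q$ to within $1/T$.

## 5 Regret Upper Bound

Only rough variance estimates are needed.

**Assumption 5.1.** With probability tending to one uniformly over $\mathcal P$, both $\widehat s_a/s_a$ and $\widehat\sigma_a(x)/\sigma_a(x)$ lie in $[1/2,2]$ for all $a$ and $\zeta$-almost all $x$.

This is automatic when $\zeta$ and $\sigma$ are known. It also holds when $\sigma$ is unknown but constant on the cells of a known finite partition. In that case root mean squares from a growing, uniformly assigned pilot suffice, because $\sigma_a^2\le\mathbb E[(Y^a)^2\mid X]\le2\sigma_a^2$.

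**Theorem 5.2 (Upper bound).** Suppose that $\Pi$ obeys a profile $r$ and that Assumption 5.1 holds. For every $\zeta$ and $\sigma$, the profile-weighted strategy satisfies
$$\limsup_{T\to\infty}\ \sup_{P\in\mathcal P}\sqrt T\,\mathbb E_PR(P,\widehat\pi)\le C\,\Psi(r,s).$$

The proof is in Appendix C. Under the conditions of Theorem 3.3, the two theorems give
$$\sup_{\Pi\text{ obeying }r}\ \limsup_{T\to\infty}\mathcal R_T(\Pi)\asymp\Psi(r,s),$$
with constants free of $K$, $r$, $\zeta$, $\sigma$, and $\overline C$. In this worst case, adapting to the means gains at most a constant factor.

**Remark (Larger means).** Suppose that $\zeta$ is known, that the means are merely bounded, and that the pilot gives bounded estimates with $|\widehat\mu_a-\mu_a|\le\sigma_a$ on the event of Assumption 5.1. Apply Section 4.3 to the residuals and add $\int\widehat\mu_{\pi(x)}(x)\,d\zeta(x)$ to $\widehat Q(\pi)$. The proof is unchanged.

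## 6 Application to Decision Trees

Let $\mathcal X=[0,1)\times\{\pm1\}^p$, and let $1\le b\le m$ be integers. A policy in $\mathcal T(m,b)$ cuts $[0,1)$ into at most $m$ intervals with rational endpoints. In each interval it selects one binary covariate and assigns an arm to each of its two values. No arm may appear in more than $b$ intervals.

Throughout this section, $\zeta$ is uniform, $p\ge C_0(Km)^3$, and
$$\Phi=\max\Big\{\sum_a\sqrt{\lambda_a}\,s_a:\ 0\le\lambda_a\le b,\ \sum_a\lambda_a\le m\Big\}.$$
This is the value in the last row of the table.

**Theorem 6.1.** The class $\mathcal T(m,b)$ obeys $r(B)=C\log p\cdot\min\{b|B|,m\}$. If the variances are constant in $x$, then
$$c\,\Phi\sqrt{\log p}\le\liminf_T\mathcal R_T(\mathcal T(m,b))\le\limsup_T\mathcal R_T(\mathcal T(m,b))\le C\,\Phi\sqrt{\log p}.$$

The classes $\mathcal T(K,K)$ and $\mathcal T(K,1)$ give the two rates in the introduction.

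We next bound the actual regret of other ratios from below. Say that a strategy *tracks* $w$ if, under Gaussian outcomes with zero means,
$$\frac1T\sum_t\mathbf 1\{A_t=a\}f(X_t)\to\mathbb E[w(a\mid X)f(X)]$$
in probability, for every $a$ and bounded measurable $f$. By the martingale law of large numbers, PLAS tracks its target ratio under the consistency assumption of Kato et al. (2024).

**Proposition 6.2.** Let $\sigma$ depend only on the first coordinate. Split $[0,1)$ into $j\le\min\{m,K/2\}$ equal intervals $E_1,\dots,E_j$, and let $a_1,\dots,a_j$ be distinct arms with $\sigma_{a_i}^2(x)/w(a_i\mid x)\ge u$ on $E_i$. For the class $\mathcal T(m,b)$, every strategy that tracks $w$ satisfies
$$\liminf_T\sup_{P\in\mathcal P}\sqrt T\,\mathbb E_PR(P,\widehat\pi)\ge\tfrac18\sqrt{ju\log p}.$$

**Corollary 6.3.** The following losses, relative to the minimax regret, hold for every recommendation rule.

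1. Take $\mathcal T(m,1)$ with $m\le K/2$, $\sigma_1=1$, and $\sigma_a=(mK)^{-1/2}$ for $a\ge2$. Tracking $w\propto\sigma^2$ loses a factor $c\sqrt m$, and tracking $w\propto\sigma$ loses a factor $c(K/m)^{1/4}$. For $m\asymp K^{1/3}$, both lose $cK^{1/6}$.
2. For $\mathcal T(K,1)$, there are context-dependent variances for which tracking $w(a\mid x)\propto\sigma_a(x)$ loses a factor $cK^{1/4}$.

Thus, even where Neyman assignment is right for constant variances, applying it context by context can fail. The ratio $\sigma_a^2(x)/s_a$ avoids this loss.

## 7 Conclusion

When the complexity of a class can concentrate on any one arm, assignment should follow variances. When each arm carries its own share of that complexity, assignment should follow standard deviations. Program (1) covers the cases in between, as well as context-dependent variances.

The results determine rates, and leave the best constants open. Theorem 3.3 concerns the hardest class with a given profile and needs the size condition in (4). Theorem 6.1 has neither restriction, but its lower bound assumes variances that are constant in the context.

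## Appendix A. Related Work

**Policy learning.** Kato et al. (2024) is the closest work and supplies the problem. Kitagawa and Tetenov (2018) and Athey and Wager (2021) give minimax rates for two arms. For many arms, Zhou et al. (2023) bound the regret by an entropy integral times the square root of the largest second moment of a policy contrast. On $\mathcal T(K,1)$ that product is at least of order $\sqrt{K\log p}\,\|\sigma\|_2$ under every design, while Theorem 6.1 gives the true order $\sqrt{\log p}\,\|\sigma\|_1$.

**Experimental design.** In mean estimation, standard-deviation and variance assignment minimize a sum and a maximum of estimation variances, respectively (Neyman, 1934; Antos et al., 2010). Here the loss stays fixed and the class changes the rule. Our use of a pilot follows Hahn et al. (2011).

Designs that depend on the decision set appear in instance-dependent pure exploration (Katz-Samuels et al., 2020; Li et al., 2022; Weltz et al., 2023). Maiti et al. (2026) characterize the minimax cost of non-adaptive designs for linear bandits by a Gaussian width, and show that adaptivity can beat it polynomially. A width calculation therefore does not yield our lower bounds.

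**Techniques.** The function $\Psi(r,\cdot)$ is a norm studied by Obozinski and Bach (2012) for structured sparsity. Lemma 3.2 is a form of the optimality condition of Fujishige (1980). The lower bound uses the second-moment method for mixtures (Ingster and Suslina, 2003). The upper bound uses chaining, peeling, and an offset process in the sense of Liang et al. (2015). To our knowledge, the arm-wise profile, ratio (2), and the matching adaptive lower bounds are new.

## Appendix B. Proof of the Lower Bound (Theorem 3.3)

### B.1 Proof of Lemma 3.2

Let $\Lambda$ be the feasible set of (1). We use the greedy theorem of Edmonds (1970): for any ordering $a_1,\dots,a_K$, the vector of increments
$$\gamma_{a_j}=r(\{a_1,\dots,a_j\})-r(\{a_1,\dots,a_{j-1}\})$$
belongs to $\Lambda$.

The objective is strictly concave and $\Lambda$ is compact and convex, so the maximizer is unique. If a coordinate vanished, a step of size $t$ toward $(1/K,\dots,1/K)\in\Lambda$ would gain order $\sqrt t$ and lose $O(t)$. Hence all coordinates are positive. The two formulas for $\Psi$ follow from the definition of $\alpha$.

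By first-order optimality, $\lambda^*$ maximizes over $\Lambda$ the linear function
$$\sum_a\lambda_a/\alpha_a=\int_0^\infty\lambda(B(t))\,t^{-2}dt.$$
The greedy vector for increasing $\alpha_a$ has $\gamma(B(t))=r(B(t))$ for all $t$. Therefore $\int[r(B(t))-\lambda^*(B(t))]t^{-2}dt\le0$. The bracket is nonnegative and right-continuous, so it vanishes everywhere. ∎

### B.2 Hidden-Signal Lemma

We plant many independent signals, each on an unknown set of contexts and with an unknown sign pattern. We show that a strategy must find the pattern before it can locate the set, and that it can afford to do this for few of the signals.

Let $X^0$ be a function of $X$ that determines $\sigma(X)$. Let $h\ge0$ be a bounded function of $X^0$ with $\mathbb Eh=1$. There are finitely many *signals* $i$, each specified by:

- an arm $a_i$ and an activation probability $\rho_i\in(0,1]$;
- a finite family of *territories* $E_{i,z}\subseteq\mathcal X$, determined by $X^0$, such that $g_i=\mathbb E[h\mathbf 1_{E_{i,z}}]>0$ does not depend on $z$;
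- functions $\xi_{i,1},\dots,\xi_{i,N_i}$ of $X$ that, given $X^0$, are independent uniform signs.

Draw $\chi_i\sim\operatorname{Bernoulli}(\rho_i)$ and uniform indices $z_i,k_i$, all independently. Given $X=x$, let the outcomes be independent Gaussians with variances $\sigma_a^2(x)$ and means
$$\mu_a(x)=\frac{\delta\,h(x)}{\sqrt T}\sum_{i:a_i=a}\chi_i\,\mathbf 1_{E_{i,z_i}}(x)\,\xi_{i,k_i}(x),\tag{5}$$
where $\delta>0$. These laws belong to $\mathcal P$ for large $T$. Put
$$q_i(x)=\mathbb P(x\in E_{i,z_i}),\quad f_i=\frac{\delta^2h^2}{\sigma_{a_i}^2},\quad\ell_i=\log N_i,\quad G=\sum_i\rho_ig_i,\quad\eta=\frac1{20}.$$

**Lemma B.1.** Suppose that

(a) $\sum_{i:a_i=a}\rho_ig_i\,q_i(x)f_i(x)/\ell_i\le\eta^2G\,h(x)$ for all $a$ and $x$;

(b) $N_i\ge\eta^{-4}\max\{1,\mathbb E[q_if_i]\}^2$ for all $i$.

Then, averaging over the prior and the experiment, $\sqrt T\,\mathbb EQ(\widehat\pi)\le\delta G/4+o(1)$ uniformly over strategies.

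*Proof.* Fix a signal and omit its index. Write $\mathbb P_{\rm on}$ and $\mathbb P_{\rm off}$ for the laws obtained by setting $\chi=1$ and $\chi=0$, with all other parameters drawn from the prior. The transcript includes the strategy's private randomness. Define
$$J(t)=\frac1T\sum_{u\le t}\mathbf 1\{A_u=a\}(\mathbf 1_{E_z}f)(X_u),\qquad\overline J(t)=\frac1T\sum_{u\le t}\mathbf 1\{A_u=a\}(qf)(X_u),$$
and the events
$$\mathcal C=\{J(T)>\ell/2\},\qquad\mathcal D=\{\overline J(T)>\eta\ell\}.$$

*Step 1: the signal yields little value outside $\mathcal C$.* Condition on $z$ and on the parameters of the other signals. For each $k$, consider the truncated experiment in which this signal, with pattern $\xi_k$, is present in round $t$ only if $J(t)\le\ell/2$. That condition is decided before $Y_t$ is drawn. The likelihood ratio of the truncated experiment against the off law is
$$L_{k,t}=\prod_{u\le t}\exp\big(\beta_u\xi_k(X_u)e_u-\beta_u^2/2\big),$$
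where $e_u$ is the standardized noise under the off law, $\beta_u\ge0$, and
$$\beta_u^2=T^{-1}\mathbf 1\{A_u=a,\ J(u)\le\ell/2\}(\mathbf 1_{E_z}f)(X_u).$$
We have $\sum_u\beta_u^2\le\ell/2$, and $L_{k,t}^2\exp(-\sum_{u\le t}\beta_u^2)$ is a martingale with mean one. Hence
$$\mathbb E_{\rm off}L_{k,t}^2\le\sqrt N.\tag{6}$$

Let $y_k=\int\widehat\pi(a\mid x)\,h\,\mathbf 1_{E_z}\xi_k\,d\zeta$. The $\xi_k$ are orthonormal under the probability measure $h\mathbf 1_{E_z}d\zeta/g$, so Bessel's inequality gives $\sum_ky_k^2\le g^2$. Truncation has no effect outside $\mathcal C$. By Cauchy–Schwarz and (6),
$$\mathbb E_{\rm on}[y_k\mathbf 1_{\mathcal C^c}]=\frac1N\sum_k\mathbb E_{\rm off}[L_{k,T}\,y_k\mathbf 1_{\mathcal C^c}]\le gN^{-1/4}.$$
On $\mathcal C$ we use $|y_k|\le g$. Summing over the signals in (5) gives
$$\sqrt T\,\mathbb EQ(\widehat\pi)\le\delta\sum_i\rho_ig_i\big(N_i^{-1/4}+\mathbb P_{{\rm on},i}(\mathcal C_i)\big).\tag{7}$$
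This step uses neither (a) nor (b).

*Step 2: the truncated signal is hard to detect.* Keep the same conditioning, and let $\overline L_t=N^{-1}\sum_kL_{k,t}$. For $v=\pm1$ we have $e^{\beta^2v}=\cosh\beta^2+v\sinh\beta^2$. Thus, given the past, $X_t$, and $A_t$, the increment $\overline L_t-\overline L_{t-1}$ has second moment
$$(\cosh\beta_t^2-1)\,\overline L_{t-1}^2+\sinh(\beta_t^2)\Big(\frac1N\sum_kL_{k,t-1}\xi_k(X_t)\Big)^2.$$
This expression increases in $\beta_t^2$. Replace $\beta_t^2$ by its upper bound $T^{-1}(\mathbf 1_{E_z}f)(X_t)$, which depends only on $X_t^0$ and not on the chosen arm. The cross terms then vanish when we average over the signs of the new context. By (6), the expectation is at most
$$T^{-1}N^{-1/2}\,\mathbb E[\mathbf 1_{E_z}f]+O(T^{-2}).$$
Sum over $t$ and average over the conditioning. By (b),
$$\mathbb E_{\rm off}(\overline L_T-1)^2\le N^{-1/2}\,\mathbb E[qf]+o(1)\le\eta^2+o(1).$$
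The joint laws of $z$ and the transcript, in the truncated on experiment and in the off experiment, are therefore within total variation $\Delta\le\eta/2+o(1)$.

*Step 3: the event $\mathcal C$ requires a large $\overline J$.* On $\mathcal C$, let $t^*$ be the first round with $J(t^*)>\ell/2$. Put
$$\mathcal H=\mathcal C\cap\{\overline J(t^*)\le\eta\ell\},$$
so that $\mathcal C\subseteq\mathcal H\cup\mathcal D$. Both $\mathcal C$ and $\mathcal H$ are decided before truncation alters any outcome. By Step 2, the on and off probabilities of each differ by at most $\Delta$.

Under the off law, $z$ is independent of the transcript. Let $t'$ be the last $t\in\{0,\dots,T\}$ with $\overline J(t)\le\eta\ell$. It is a function of the transcript, so
$$\mathbb E_{\rm off}[J(t')\mid\text{transcript}]=\overline J(t')\le\eta\ell.$$
Since $\mathcal H\subseteq\{J(t')>\ell/2\}$, Markov's inequality gives $\mathbb P_{\rm off}(\mathcal H)\le2\eta$. Changing measure on $\mathcal H$, or alternatively on $\mathcal C$, we obtain
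$$\mathbb P_{\rm on}(\mathcal C)\le2\eta+\Delta+\min\{\mathbb P_{\rm on}(\mathcal D),\mathbb P_{\rm off}(\mathcal D)\}\le2\eta+\Delta+\mathbb P(\mathcal D),\tag{8}$$
where $\mathbb P$ is the law under the full prior.

*Step 4: the budget.* By (a), on every sample path,
$$\sum_i\rho_ig_i\overline J_i(T)/\ell_i\le\eta^2G\,T^{-1}\sum_th(X_t).$$
Taking expectations and applying Markov's inequality gives $\sum_i\rho_ig_i\mathbb P(\mathcal D_i)\le\eta G$. Also $N_i^{-1/4}\le\eta$ by (b). With (7) and (8), the value is at most $4.5\,\eta\,\delta G+o(1)\le\delta G/4+o(1)$. ∎

### B.3 Proof of Theorem 3.3

**Reduction.** Round each $\sigma_a(x)$ down to a power of two. This at most halves $\Psi$. A lower bound for Gaussian outcomes with the rounded variances carries over to the original variances, because a strategy can add noise itself. We may therefore assume that $\sigma$ takes finitely many values.

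Since $\zeta$ is atomless on each level set of $\sigma$, any finitely valued random vector can be realized as a function of $X$ that is independent of $\sigma(X)$. We use this below. Write $\lambda=\lambda^*$.

**Pairing the arms.** For each $a$, take a greedy vector with $a$ last, and set its $a$-th coordinate to zero. This gives $\gamma^{(a)}\in\Lambda$ with total mass at least $r([K])/2$, by (4). The matrix with entries
$$\lambda_a\,\gamma^{(a)}_{a'}\big/\gamma^{(a)}([K])$$
has zero diagonal and row sums $\lambda$. Since $\lambda([K])\le r([K])$, its column sums $\lambda'$ satisfy $\lambda'(B)\le2r(B)$ for all $B$.

Among nonnegative matrices with zero diagonal and these margins, choose an extreme point $(\lambda_{aa'})$. It has at most $2K$ positive entries. For each such entry $i=(a,a')$, define
$$\theta_i=\frac{\lambda_i}{\lambda_a},\qquad\psi_i=\frac{\theta_i\sqrt{\lambda_a}\,s_a}{\Psi}=\frac{\sqrt{\lambda_i\theta_i}\,s_a}{\Psi}.$$
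Then $\sum_i\psi_i=1$ and $\lambda_i/\psi_i=\alpha_a\Psi$.

Keep as signals the entries with $\psi_i\ge1/(8K)$ and $\lambda_i\ge C_1\log(2K)$. Those failing the first test have total $\psi$-mass at most $1/4$. By Cauchy–Schwarz, those failing the second have mass at most $\sqrt{2KC_1\log(2K)}\,\|s\|_2/\Psi$. Testing (1) with a vector proportional to $(s_a^2)$ shows that $\Psi^2\ge\min_ar(\{a\})\|s\|_2^2$. The second mass is thus at most $1/4$ if $C_0\ge32C_1$. The kept signals have $\sum_i\psi_i\ge1/2$.

**The prior.** Let $n=64K$, and let $U$ be uniform on $\mathbb Z_n$. For each $a$, partition $\mathcal X$ into sets $D_{aa'}$ of probabilities $\theta_{aa'}$. Take $U$ and these partitions independent of each other and of $\sigma(X)$, and let $X^0$ record all of them.

For a signal $i=(a,a')$, set $a_i=a$, $\rho_i=1$, and $N_i=\lceil e^{\lambda_i/8}\rceil$, with signs independent of $X^0$. For $z\in\mathbb Z_n$, let
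$$E_{i,z}=D_i\cap\big\{(U-z)\bmod n<\lfloor n\,w^*(a\mid X)/4\rfloor\big\}.$$
Finally, let $h=S/\Psi$ and $\delta=\eta\Psi/3$.

For large $C_1$ we have $\lambda_i/8\le\ell_i\le\lambda_i/4$. Moreover, $q_i=\mathbf 1_{D_i}\lfloor nw^*(a\mid\cdot)/4\rfloor/n$, and $g_i=\mathbb E[hq_i]$ for every $z$. Since $\theta_i\mathbb E[h\,w^*(a\mid X)]=\psi_i$ and $1/n\le\psi_i/8$,
$$\psi_i/8\le g_i\le\psi_i/4,\qquad G\ge1/16,\qquad\sum_iq_i(x)\le1/4.$$
The definition of $w^*$ gives
$$q_if_i\le\mathbf 1_{D_i}\frac{\eta^2}{36}\,\alpha_aS=\mathbf 1_{D_i}\frac{\eta^2\lambda_i}{36\,\psi_i}\,h.$$
Hence $g_iq_if_i/\ell_i\le\eta^2h\mathbf 1_{D_i}/18$. The sets $D_i$ belonging to one arm are disjoint, so (a) holds. Also $\mathbb E[q_if_i]\le K\lambda_i$. Condition (b) then follows from $\lambda_i\ge C_1\log(2K)$ when $C_1$ is large.

**The class.** For each parameter $\omega=(z_i,k_i)_i$, define a policy $\pi_\omega$ as follows. If $x$ lies in exactly one territory $E_{i,z_i}$, with $i=(a,a')$, assign $a$ when $\xi_{i,k_i}(x)=1$ and $a'$ otherwise. Assign arm $1$ at all other contexts. Let $\Pi=\{\pi_\omega\}$.

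The map $(\pi_\omega)_B$ is determined by all the $z_i$, together with those $k_i$ whose pair $(a,a')$ meets $B$. For nonempty $B$ and large $C_0$,
$$\log|\Pi_B|\le2K\log(64K)+\tfrac14\big(\lambda(B)+\lambda'(B)\big)\le2K\log(64K)+\tfrac34r(B)\le r(B).$$

**The regret.** Where $x$ lies only in the territory of $i=(a,a')$, arm $a'$ has mean zero. There $\pi_\omega$ earns $\delta h/(2\sqrt T)$ on average over the signs. On contexts that lie in no territory or in several, it earns zero on average. Given that $x\in E_{i,z_i}$, another territory contains $x$ with prior probability at most $1/4$. Therefore
$$\sqrt T\,\mathbb EQ(\pi_\omega)\ge3\delta G/8.$$
By Lemma B.1, the scaled Bayes regret of every strategy is at least $\delta G/8-o(1)\ge c\Psi-o(1)$. The worst-case regret is at least the Bayes regret. ∎

## Appendix C. Proof of Theorem 5.2

We use two standard inequalities from van der Vaart and Wellner (1996).

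- *Dudley's inequality* (Section 2.2). For a Rademacher process, the $L^4$ norm of the largest increment is at most $C$ times the integral of the square root of the metric entropy, taken up to the diameter.
- *The uniform entropy bound* (Theorem 2.14.1). For a class $\Pi'$ and i.i.d. triples $(X_t,A_t,F_t)$,
$$\mathbb E\sup_{\pi\in\Pi'}\Big|\frac1n\sum_tF_t\mathbf 1\{\pi(X_t)=A_t\}-\mathbb E[F\mathbf 1\{\pi(X)=A\}]\Big|\le\frac{C\|F\|_2}{\sqrt n}\int_0^1\sqrt{1+\log\mathbb N(\epsilon^2,\Pi')}\,d\epsilon.\tag{9}$$

### C.1 Reduction to a Rademacher Process

Condition on the pilot. The remaining observations are i.i.d., $\widehat Q$ is unbiased, and
$$R(P,\widehat\pi)\le2\sup_{\pi\in\Pi}|\widehat Q(\pi)-Q(\pi)|+1/T.$$
The unique maximizer of (1) is continuous and positive as a function of $\widehat s$, which ranges over a compact set. So $\widehat\alpha$ is bounded and $\widehat w$ is bounded away from zero. By (9), the conditional regret is $O(T^{-1/2})$ uniformly over pilots and $P$. The failure event of Assumption 5.1 thus contributes $o(T^{-1/2})$.

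Now fix a pilot in the good event. Write $\lambda,\alpha$ for the solution computed from $\widehat s$, and let $\widehat\Psi=\Psi(r,\widehat s)\le2\Psi$. The function $\widehat S=\sum_a\alpha_a\widehat\sigma_a^2$ has mean at most $16\widehat\Psi$, and
$$\mathbb E[\alpha_a\Gamma^2\mathbf 1\{A=a\}\mid X]\le\frac{2\alpha_a\sigma_a^2(X)}{\widehat w(a\mid X)}\le8\widehat S(X).$$
The right side does not depend on $a$. Let $\Pi^+$ consist of $\Pi$ and the constant policies, and set
$$V=2\sup_{\pi\in\Pi^+}\frac1n\sum_t\alpha_{A_t}\Gamma_t^2\mathbf 1\{\pi(X_t)=A_t\}.$$
By (9) and the fourth-moment condition,
$$\mathbb EV\le256\,\widehat\Psi+O(n^{-1/2}).\tag{10}$$

Let $B_j=B(2^j)$ and $D_j=B_j\setminus B_{j-1}$. From now on, $j$ ranges over the integers with $D_j\ne\emptyset$. Put $k_j=|B_j|$ and $r_j=r(B_j)$. The $k_j$ are distinct positive integers, and $r_j=\lambda(B_j)$ by Lemma 3.2. Hence
$$\sum_jk_j^{-2}\le2,\qquad\sum_j2^{-j}r_j\le2\sum_a\lambda_a/\alpha_a=2\widehat\Psi.\tag{11}$$

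With independent uniform signs $\varepsilon_t$, define
$$Z_j(\pi)=\frac1{\sqrt n}\sum_t\varepsilon_t\Gamma_t\mathbf 1\{\pi(X_t)=A_t\in D_j\},\qquad v_j(\pi)=\mathbb E_\varepsilon Z_j(\pi)^2,$$
and $W_j=n^{-1}\sum_t\Gamma_t^2\mathbf 1\{A_t\in D_j\}$. Since $2^j<2\alpha_a$ on $D_j$,
$$\sum_j2^jv_j(\pi)\le V\quad\text{for all }\pi\in\Pi,\qquad2^jW_j\le k_jV.\tag{12}$$
Symmetrization and (12) give
$$\sqrt n\,\mathbb E\sup_\pi|\widehat Q(\pi)-Q(\pi)|\le2\,\mathbb E\Big[V+\sum_jH_j\Big],\qquad H_j=\sup_\pi\big\{|Z_j(\pi)|-2^jv_j(\pi)\big\}.\tag{13}$$

### C.2 Bound for One Group of Arms

Condition on the data. We claim that
$$\mathbb E_\varepsilon H_j\le C\big(2^{-j}r_j+Vk_j^{-2}\big).\tag{14}$$
We may assume $W_j>0$. Let
$$u_0=\max\{2^{-j}Vk_j^{-2},\ 4^{-j}r_j\},\qquad M(u)=\sup\{|Z_j(\pi)|:v_j(\pi)\le u\},$$
where an empty supremum is zero.

Let $\nu$ give $X_t$ weight proportional to $\Gamma_t^2\mathbf 1\{A_t\in D_j\}$. Then
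$$\mathbb E_\varepsilon\big(Z_j(\pi)-Z_j(\pi')\big)^2\le W_j\,\nu(\pi_{B_j}\ne\pi'_{B_j}).$$
For $u\ge u_0$, (12) gives $W_j\le k_j^3u$. By (3), the metric entropy of $Z_j$ at radius $\epsilon\sqrt u$ is at most
$$\log\mathbb N(\epsilon^2/k_j^3,\Pi_{B_j})\le r_j\big(4+3\log(1/\epsilon)\big).$$
Dudley's inequality and $r_j\ge1$ now give $\mathbb E_\varepsilon M(u)^4\le C(r_ju)^2$.

Split the class according to the dyadic size of $v_j(\pi)$. This yields
$$H_j\le M(u_0)+\sum_{l\ge1}\big(M(2^lu_0)-2^{j+l-1}u_0\big)_+.$$
Use $(x-y)_+\le x^4/y^3$ for $x\ge0$ and $y>0$, together with $r_j\le4^ju_0$. We obtain
$$\mathbb E_\varepsilon H_j\le C\sqrt{r_ju_0}+C\sum_{l\ge1}\frac{2^{-l}r_j^2}{8^ju_0}\le C\,2^ju_0,$$
which proves (14).

### C.3 Completion of the Proof

By (11) and (14), $\mathbb E_\varepsilon\sum_jH_j\le C(\widehat\Psi+V)$. Insert this in (13) and apply (10). Since $n\ge T/2$ and $\widehat\Psi\le2\Psi$, the theorem follows. ∎

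### C.4 The Examples in Section 3.1

Suppose that $\Pi$ has Natarajan dimension $M$ and contains $N$ policies at mutual $\nu$-distance greater than $\epsilon$. A sample of $n=\max\{M,\lceil2\epsilon^{-1}\log N\rceil\}$ points from $\nu$ separates all pairs with positive probability. The class has at most $(enK^2/M)^M$ restrictions to $n\ge M$ points (Haussler and Long, 1995). Solving for $N$ gives $\log N\le CM\log(2K/\epsilon)$. This also bounds $\log\mathbb N(\epsilon,\Pi_B)$, so (3) holds.

A VC class of dimension $d_a$ has $\epsilon$-covers of size at most $(C/\epsilon)^{d_a}$ (Haussler, 1995). Covering the region of each $a\in B$ at radius $\epsilon/(2|B|)$ gives
$$\log\mathbb N(\epsilon,\Pi_B)\le C\sum_{a\in B}d_a\log(2|B|/\epsilon),$$
which again implies (3).

## Appendix D. Proofs for Decision Trees

### D.1 Proof of Theorem 6.1

**Upper bound.** The map $\pi_B$ is described by $j=\min\{b|B|,m\}$ possibly empty intervals, each with a covariate and two labels in $B\cup\{0\}$. Given $\nu$, classify an endpoint $t$ by $\lfloor2j\,\nu([0,t)\times\{\pm1\}^p)/\epsilon\rfloor$. Two maps with the same endpoint classes, covariates, and labels are within distance $\epsilon$. Hence
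$$\mathbb N(\epsilon,\Pi_B)\le\big[(1+2j/\epsilon)^2\,p\,(K+1)^2\big]^j.$$
Since $p\ge2Km$, the class obeys the stated profile, and Theorem 5.2 applies.

**The prior.** Let $\lambda$ and $\alpha$ come from Lemma 3.2 for the profile $\min\{b|B|,m\}$, and put $\psi_a=\sqrt{\lambda_a}\,\sigma_a/\Phi$. That lemma gives $\Phi\ge\lambda(B(\alpha_a))/\alpha_a\ge b/\alpha_a$, so
$$b\psi_a/\lambda_a=b/(\alpha_a\Phi)\le1.$$

Take the $\lfloor K/2\rfloor$ arms with largest $\psi_a$, and discard those with $\psi_a<1/(6K)$. The remaining set $\mathcal A$ has $\psi$-mass at least $1/3-1/12=1/4$. Give each $a\in\mathcal A$ its own partner $a'\notin\mathcal A$.

Split $[0,1)$ into $b$ equal strata, and create one signal $i$ for each pair of an arm $a\in\mathcal A$ and a stratum. Let $\rho_i=\lambda_a/(8b)$. Let $t_a\le1$ be the largest integer power of two not exceeding $b\psi_a/\lambda_a$. The territories of $i$ are the $1/t_a$ equal subintervals of its stratum, and its signs are the $p$ binary covariates. Let $X^0$ be the first coordinate, $h=1$, and $\delta=\eta\Phi\sqrt{\log p}/3$.

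Then $g_i=t_a/b$, and $q_i$ equals $t_a$ on the stratum and zero elsewhere. Also
$$\psi_a/16\le\rho_it_a\le\psi_a/8,\qquad\frac1{64}\le G\le\frac18,\qquad f_i=\frac{\eta^2\lambda_a\log p}{9\psi_a^2}.$$
On the stratum of $i$,
$$\frac{\rho_ig_iq_if_i}{\log p}=\frac{\eta^2}{72}\Big(\frac{\lambda_at_a}{b\psi_a}\Big)^2\le\eta^2G,$$
so (a) holds. Condition (b) follows from $\mathbb E[q_if_i]\le\eta^2\log p/(9\psi_a)\le K\log p$ and $p\ge C_0K^3$.

**A good tree.** Order the signals by decreasing territory length, breaking ties in a fixed way. Keep an active signal if its territory is not contained in that of an earlier active signal, and fewer than $m$ other signals are active. Condition on the signal being active and on its territory. The first requirement then fails with probability at most $G\le1/8$. The second fails with probability at most $\sum_i\rho_i/m\le1/8$, by Markov's inequality.

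Territories are nested or disjoint. So the kept ones are disjoint, and there are at most $m$ of them. Extend them to a partition of $[0,1)$ into intervals. In the interval of signal $i$, assign its arm $a$ when covariate $k_i$ equals $1$, and the partner $a'$ otherwise. If no signal is kept, assign one partner arm everywhere. The resulting policy lies in $\mathcal T(m,b)$.

Partner arms have mean zero, and each kept signal contributes $\delta g_i/(2\sqrt T)$. Any other signal of the same arm that meets the interval contributes a nonnegative amount, because $\mathbb E[\mathbf 1\{\xi_k=1\}\xi_{k'}]\ge0$. The expected value of this tree is thus at least $3\delta G/(8\sqrt T)$. Lemma B.1 gives scaled regret at least
$$\delta G/8-o(1)\ge c\,\Phi\sqrt{\log p}-o(1).\qquad∎$$

### D.2 Proof of Proposition 6.2

Use (5) with $j$ signals that are always active. Signal $i$ has arm $a_i$, the single territory $E_i$, and the $p$ binary covariates as signs. Take $h=1$ and $\delta^2=ju\log p/4$, so that $G=1$. As in Appendix D.1, pairing these arms with distinct unused arms gives a tree of value $\delta/(2\sqrt T)$.

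Under zero means, tracking implies that $J_i(T)$ converges in probability to a number at most $\delta^2/(ju)=\frac14\log p$. So the probability of $\mathcal C_i$ tends to zero. Each law in (5) has a likelihood ratio against the zero-mean law with second moment at most $\exp(\delta^2\overline C^2)$, by the argument for (6). Cauchy–Schwarz then gives $\mathbb P_{{\rm on},i}(\mathcal C_i)\to0$.

By (7), the scaled Bayes regret is at least $\delta(1/2-p^{-1/4})-o(1)\ge\delta/4-o(1)$. ∎

### D.3 Proof of Corollary 6.3

For part 1, Cauchy–Schwarz gives $\Phi\le1+\sqrt m\,(\sum_{a\ge2}\sigma_a^2)^{1/2}\le2$. For $w\propto\sigma^2$, apply Proposition 6.2 with $j=m$ and $u=\|\sigma\|_2^2\ge1$. For $w\propto\sigma$, apply it with $j=1$, $a_1=1$, and $u=\|\sigma\|_1\ge\sqrt{K/m}$. Compare both bounds with Theorem 6.1.

For part 2, let $j=\lfloor K/2\rfloor$ and $\sigma_1\equiv1$. For $i\le j$, let $\sigma_{i+1}=K^{-1/2}$ on $E_i$. Set all remaining values of $\sigma$ to $1/K$. Then $s_a\le2/K$ for $a\ge2$, so $\Phi\le3$, and Theorem 5.2 gives $\limsup_T\mathcal R_T\le C\sqrt{\log p}$.

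Under $w(a\mid x)\propto\sigma_a(x)$, we have $\sigma_{i+1}^2(x)/w(i+1\mid x)\ge K^{-1/2}$ on $E_i$. Proposition 6.2 therefore gives scaled regret at least $cK^{1/4}\sqrt{\log p}$. ∎
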